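# On the Existence of a Lipschitz Shift m Making a Mapping Strongly Monotone with Respect to g − m

Claude

*Autonomous unpublished manuscript*

**Abstract** Zeng and Yang studied quasi-complementarity problems in which $T$ is strongly monotone with respect to $g-m$ and $m$ is Lipschitz continuous with respect to $g$. We ask for which single-valued $T$ such an $m$, with values in the underlying Hilbert space, exists. For linear $T$ and $g$, a two-point inequality is necessary and sufficient, with no loss in the constants. In infinite dimensions, all mappings of a convex two-point class, on arbitrary domains, admit such an $m$ with prescribed constants if and only if one combination $m=ag+bT$ serves for the whole class. In the same setting we deduce the exact worst-case Lipschitz constant of $m$ for mappings with angle defect $\delta$ and distortion $\kappa$. It is of order $\min\{1,\kappa\delta\}$, against $\delta$ in the linear case, and homeomorphisms of the plane already attain this order.

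**Key words** quasi-complementarity problem; strongly monotone mapping with respect to $g-m$; monotone pair; bi-Lipschitz mapping; best constant

## 1 Introduction

Complementarity problems go back to Lemke [1] and to Cottle and Dantzig [2]. In the implicit problem, studied by Pang [3] and by Chang and Huang [4] among others, the cone is translated by a vector $m(x)$ that depends on the unknown. Li and Ding [5] solved a general problem of this kind for an operator $T$ that is strongly monotone with respect to a mapping $g$. Zeng and Yang [6] assumed instead that $T$ is strongly monotone with respect to $g-m$.

This hypothesis couples the operator to the motion of the cone, and it can hold when $T$ is not monotone with respect to $g$. We ask which operators it admits. *Given $T$ and $g$, when does a suitable $m$ exist, and how small can its Lipschitz constant be?*

Relative monotonicity is now studied under the name of monotonicity of pairs. Le, Dao and Théra [7] solve non-monotone inclusions once a partner mapping is given, and Le, Mazgouri and Théra [8] construct partners in particular cases, such as singular matrices. Qu, Wu and Chaffey [9] give splitting methods for compositions of monotone operators. Products of accretive matrices were studied by Ballantine and Johnson [10]. Kovalev and Onninen [11] used the angle condition below, imposed on derivatives, together with perturbation by multiples of the identity, to prove invertibility theorems. To our knowledge, these works do not determine how close to a prescribed mapping a partner can be chosen.

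In this paper we answer the question for each linear pair $(T,g)$ (Theorem 3.1). We also answer it for each convex two-point class of mappings on arbitrary subsets of an infinite-dimensional space (Theorem 4.1). The second answer gives a best constant in closed form (Theorem 4.2). For mappings defined on the whole plane we determine that constant up to an absolute factor (Theorem 5.1).

## 2 Preliminaries

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$, let $D\subset H$ be nonempty, and let $g,m,T:D\to H$ be single-valued. For a mapping $F$ on $D$ we write $\Delta F=F(x)-F(y)$. Inequalities between increments are required for all $x,y\in D$.

Let $K$ be a closed convex cone, let $K^*=\{u:(u,z)\ge0\text{ for all }z\in K\}$, and let $A$ assign a nonempty compact subset of $H$ to each point of $D$. The quasi-complementarity problem asks for $x\in D$ and $v\in A(x)$ with
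$$g(x)-m(x)\in K,\qquad T(x)+v\in K^*,\qquad (g(x)-m(x),T(x)+v)=0. \tag{2.1}$$
When $m(D)\subset K$, this is the problem of [5, 6] for single-valued $T$. We allow $m$ to take any values in $H$, so our nonexistence results also apply when its values are restricted to $K$.

**Definition 2.1** Let $\mu,\psi\ge0$. We call $m$ a *$(\mu,\psi)$-shift* for $T$ if
$$\|\Delta m\|\le\mu\|\Delta g\|,\qquad (\Delta T,\Delta g-\Delta m)\ge\psi\|\Delta g-\Delta m\|^2. \tag{2.2}$$
We denote by $\mu(T)$ the infimum of those $\mu$ for which a $(\mu,\psi)$-shift exists with some $\psi>0$. The choice $m=g$ shows that $\mu(T)\le1$.

In [6], $m$ is also strongly monotone with respect to $g$. This can be arranged at the cost of increasing $\mu<1$ to another constant below $1$. Indeed, $(g+m)/2$ is then a $((1+\mu)/2,\,2\psi)$-shift, and it is $(1-\mu)/2$-strongly monotone with respect to $g$.

**Definition 2.2** The *angle defect* $\delta(T)$ is the least $\delta\ge0$ such that $(\Delta T,\Delta g)\ge-\delta\|\Delta T\|\|\Delta g\|$. The *distortion* $\kappa(T)$ is the least ratio $L/\ell$ such that $0<\ell\le L$ and $\ell\|\Delta g\|\le\|\Delta T\|\le L\|\Delta g\|$. It is infinite if there are no such constants.

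The numbers $\mu(T)$, $\delta(T)$ and $\kappa(T)$ do not change when $T$ is multiplied by a positive constant. The first lemma, a standard change of variables, explains why small shifts are of interest.

**Lemma 2.1** Let $T$ be Lipschitz continuous with respect to $g$, and let $m$ be a $(\mu,\psi)$-shift with $\mu<1$. Let the Hausdorff distance between $A(x)$ and $A(y)$ be at most $\gamma\|\Delta g\|$, where $0\le\gamma<\psi(1-\mu)$. If $g(D)=H$, or if $m(D)\subset K\subset g(D)$, then (2.1) has a solution.

**Proof** We may regard $m,T,A$ as functions of $y=g(x)$. For $z\in K$, the mapping $y\mapsto z+m(y)$ is a contraction of $H$ in the first case and of $K$ in the second. Its fixed point $Y(z)$ is $(1-\mu)^{-1}$-Lipschitz in $z$. The mapping $S=T\circ Y$ is $\psi$-strongly monotone and $\beta$-Lipschitz for some $\beta$. Hence the compact-valued mapping $z\mapsto P_K(z-\rho S(z)-\rho A(Y(z)))$, where $P_K$ is the projection onto $K$, has Lipschitz constant at most
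$$(1-2\rho\psi+\rho^2\beta^2)^{1/2}+\rho\gamma/(1-\mu).$$
This is less than $1$ for small $\rho>0$. Nadler's theorem [12] gives $z\in K$ and $v\in A(Y(z))$ with $z=P_K(z-\rho(S(z)+v))$. This is (2.1) for any $x$ with $g(x)=Y(z)$. ∎

**Lemma 2.2** If $T$ has a $(\mu,\psi)$-shift with $\psi>0$, then
$$(\Delta T,\Delta g)+\mu\|\Delta T\|\|\Delta g\|\ge\psi(1-\mu^2)\|\Delta g\|^2. \tag{2.3}$$
In particular, $\mu(T)\ge\delta(T)$.

**Proof** The inequalities (2.2) place $\Delta m$ in two closed balls. The first has centre $0$ and radius $\mu\|\Delta g\|$. The second has centre $\Delta g-\Delta T/(2\psi)$ and radius $\|\Delta T\|/(2\psi)$. The balls meet if and only if
$$\Big\|\Delta g-\frac{\Delta T}{2\psi}\Big\|\le\mu\|\Delta g\|+\frac{\|\Delta T\|}{2\psi}. \tag{2.4}$$
Squaring shows that (2.4) is equivalent to (2.3). ∎

Thus (2.3) says that an increment $\Delta m$ can be chosen for each pair of points separately. The difficulty is to obtain all these increments from one mapping.

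**Lemma 2.3** [13] Let $f_1,\dots,f_n$ be real convex functions on a convex set. If there is no point at which all of them are negative, then some convex combination of them is nonnegative everywhere.

## 3 Shifts for linear mappings

In this section we show that (2.3) is sufficient when $T$ and $g$ are linear. We need a two-term version of Douglas's factorization lemma [14]. We claim no priority for it, and include a proof. The choice of basis is akin to the one used by Fuchs and Caves [15] for quantum fidelity.

**Lemma 3.1** Let $X$ be a real vector space and let $U,V,W:X\to H$ be linear, with $\|Wx\|\le\|Ux\|+\|Vx\|$ for all $x$. Then $W=C_1U+C_2V$ for some linear operators $C_1,C_2$ on $H$ of norm at most $1$.

**Proof** The pairs of operators of norm at most $1$ form a compact set in the weak operator topology, and each condition $Wx=C_1Ux+C_2Vx$ is closed. We may therefore assume that $X$ is finite-dimensional. Replacing $H$ by the span of the three ranges, we may assume the same of $H$.

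The operators $C_1U+C_2V$ form a compact convex set. Every linear functional on the space of linear mappings $X\to H$ has the form $R\mapsto\operatorname{tr}(RZ)$, with $Z:H\to X$ linear. Let $R_1=|UZ|$ and $R_2=|VZ|$ be the positive semidefinite factors in the polar decompositions of $UZ$ and $VZ$. The functional takes the value $\operatorname{tr}R_1+\operatorname{tr}R_2$ at some point of our convex set. By the separation theorem, it suffices to prove
$$\operatorname{tr}(WZ)\le\operatorname{tr}R_1+\operatorname{tr}R_2. \tag{3.1}$$

Two positive semidefinite forms have a common orthogonal basis. So let $(y_i)$ be a basis of $H$ with $(R_1y_i,y_j)=(R_2y_i,y_j)=0$ for $i\ne j$, and let $(y_i')$ be the dual basis. Both $R_1y_i$ and $R_2y_i$ are nonnegative multiples of $y_i'$. Hence
$$\operatorname{tr}R_1=\sum_i(R_1y_i,y_i')=\sum_i\|R_1y_i\|\|y_i'\|=\sum_i\|UZy_i\|\|y_i'\|,$$
and likewise for $R_2$ and $V$. Since
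$$\operatorname{tr}(WZ)=\sum_i(WZy_i,y_i')\le\sum_i(\|UZy_i\|+\|VZy_i\|)\|y_i'\|,$$
we obtain (3.1). ∎

**Theorem 3.1** Let $D$ be a linear subspace of $H$, let $g,T:D\to H$ be linear, and let $\mu\ge0$, $\psi>0$. Then $T$ has a $(\mu,\psi)$-shift if and only if (2.3) holds, and the shift can be chosen linear. If $\kappa(T)<\infty$, then $\mu(T)=\delta(T)$.

**Proof** Necessity is Lemma 2.2. Conversely, by (2.4), Lemma 3.1 applies to $W=g-T/(2\psi)$, $U=\mu g$ and $V=T/(2\psi)$. Put $m=\mu C_1g$. Then
$$\|mx\|\le\mu\|gx\|,\qquad \|Wx-mx\|\le\|Tx\|/(2\psi).$$
These are the two ball conditions equivalent to (2.2).

Finally, if $\|Tx\|\ge\ell\|gx\|$ with $\ell>0$, and $\mu>\delta(T)$, then (2.3) holds with $\psi=(\mu-\delta(T))\ell$. Thus $\mu(T)\le\delta(T)$. ∎

## 4 Shifts for convex classes of nonlinear mappings

In this section we consider classes of mappings defined by conditions on pairs of points. Put $\Pi=\{(s,t)\in\mathbb R^2:t\ge s^2\}$.

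**Definition 4.1** Let $\mathcal C\subset\Pi$. We say that $T$ is *of class $\mathcal C$* with respect to $g$ if $\Delta T=0$ whenever $\Delta g=0$, and otherwise
$$\left(\frac{(\Delta T,\Delta g)}{\|\Delta g\|^2},\ \frac{\|\Delta T\|^2}{\|\Delta g\|^2}\right)\in\mathcal C.$$

These are coordinates on the scaled relative graph of Ryu, Hannah and Yin [16]. Upper and lower Lipschitz bounds, relaxed monotonicity, relaxed cocoercivity and bounds on $\delta(T)$ all define convex sets $\mathcal C$. So does any combination of them.

For $\xi=(a,b)\in\mathbb R^2$ and $c=(s,t)\in\Pi$, put
$$F_1(\xi,c)=a^2+2abs+b^2t-\mu^2,$$
$$F_2(\xi,c)=\psi\big[(1-a)^2-2(1-a)bs+b^2t\big]-(1-a)s+bt.$$
Both functions are convex in $\xi$ and affine in $c$. For $m=ag+bT$, the inequalities (2.2) read $F_1\le0$ and $F_2\le0$.

**Theorem 4.1** Let $H$ be infinite-dimensional, let $\mathcal C\subset\Pi$ be nonempty and convex, and let $\mu,\psi\ge0$. The following are equivalent.

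(1) For all $D$ and $g$, every $T$ of class $\mathcal C$ has a $(\mu,\psi)$-shift.

(2) The same holds whenever $D$ is finite and $g$ is the inclusion.

(3) There is $\xi=(a,b)$ such that $F_1(\xi,c)\le0$ and $F_2(\xi,c)\le0$ for all $c\in\mathcal C$.

In this case $m=ag+bT$ is a $(\mu,\psi)$-shift for every $T$ of the class.

The proof builds finite sets from Reed–Solomon codes [17], on which an arbitrary shift averages to a combination of $g$ and $T$. Averaging as a way of linearizing Lipschitz mappings goes back to Lindenstrauss [18].

**Proof** The implications (3)⇒(1)⇒(2) are clear. Assume (2), and put $\mathcal C^\circ=\{(s,t)\in\mathcal C:t>s^2\}$. In Steps 1–3 we fix $c',c''\in\mathcal C^\circ$ and find $\xi$ with
$$F_1(\xi,c')\le0,\qquad F_2(\xi,c'')\le0. \tag{4.1}$$

*Step 1. The finite mapping.* For $c=(s,t)$ put $\Gamma_c=\begin{pmatrix}1&s\\s&t\end{pmatrix}$. For $\tau>0$ consider the inner product $[z,z']_\tau=\tau z_1z_1'+z_2z_2'$ on $\mathbb R^2$, with norm $|\cdot|_\tau$.

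The matrices $\Gamma_{c'}$ and $\Gamma_{c''}$ are positive definite. Diagonalizing them simultaneously, we find $\sigma\in(0,1]$ and a basis $p,r$ of $\mathbb R^2$ whose Gram matrix is $\Gamma_{c''}$ for $[\cdot,\cdot]_1$ and a positive multiple of $\Gamma_{c'}$ for $[\cdot,\cdot]_\sigma$.

Choose integers $0\le j<d$ with $\sigma':=1-j/d\ge\sigma$, and a prime $q>d$. Let $\Omega$ be the space of polynomials of degree at most $j$ over the field $\mathbb F_q$. Take an orthonormal system in $H$ consisting of vectors $e_P$ for $P\in\Omega$ and vectors $\varepsilon_{i,y}$ for $1\le i\le d$, $y\in\mathbb F_q$. Put
$$f_P=d^{-1/2}\sum_{i=1}^d\varepsilon_{i,P(i)},\qquad Z_P(z)=z_1f_P+z_2e_P\quad(z\in\mathbb R^2).$$

Distinct polynomials $P,Q\in\Omega$ agree at no more than $j$ points. Hence $\tau=1-(f_P,f_Q)$ lies in $[\sigma',1]\subset[\sigma,1]$, and
$$\big(Z_P(z)-Z_Q(z),\,Z_P(z')-Z_Q(z')\big)=2[z,z']_\tau .$$
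In particular the points $x_P=Z_P(p)$ are distinct. Let $D$ be the set of these points, and define $T(x_P)=Z_P(r)$. The Gram matrix of each pair $\Delta g,\Delta T$ is a nonnegative combination of $\Gamma_{c'}$ and $\Gamma_{c''}$. As $\mathcal C$ is convex, $T$ is of class $\mathcal C$.

By (2), $T$ has a $(\mu,\psi)$-shift, with values $m_P=m(x_P)$. After subtracting one of these values from all of them, we have $\|m_P\|\le\sqrt2\,\mu|p|_1$.

*Step 2. Two ways of averaging.* Let $P$ be uniformly distributed in $\Omega$. We choose $Q$ in one of two ways, and attach a fixed number $\tau$ to each.

(a) Let $Q$ be uniform and independent of $P$, and put $\tau=1$.

(b) Let $Q(X)=P(X)+\omega\prod_{i\in S}(X-i)$, and put $\tau=\sigma'$. Here $\omega\in\mathbb F_q$ and the $j$-element set $S\subset\{1,\dots,d\}$ are uniform, and $P,\omega,S$ are independent.

In both cases $(P,Q)$ and $(Q,P)$ have the same distribution. We claim that
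$$\big\|E[f_Q\mid P]-(1-\tau)f_P\big\|\le q^{-1/2},\qquad \big\|E[e_Q\mid P]\big\|\le q^{-1/2}. \tag{4.2}$$
The vector $\bar f=Ef_P$ has norm $q^{-1/2}$, and $Ee_P$ has norm $|\Omega|^{-1/2}\le q^{-1/2}$. This settles (a).

In (b), given $P$ and $S$, the value $Q(i)$ equals $P(i)$ for $i\in S$ and is uniform for $i\notin S$. Thus $E[f_Q\mid P]=(1-\sigma')f_P+\sigma'\bar f$. Moreover, $E[e_Q\mid P,S]$ is the mean of $q$ orthonormal vectors. This proves (4.2).

Now let $q\to\infty$, with $j$ and $d$ fixed. For a family $n=(n_P)$ in $H$, bounded independently of $q$, put $\Delta n=n_P-n_Q$ and
$$w(n)=\big(E(n_P,f_P),\ E(n_P,e_P)\big)\in\mathbb R^2.$$
Note that $w(Z(z))=z$. By symmetry and (4.2), uniformly for bounded $z$,
$$E(\Delta n,\Delta Z(z))=2E\big(n_P,\,Z_P(z)-E[Z_Q(z)\mid P]\big)=2[w(n),z]_\tau+o(1). \tag{4.3}$$
In particular $E\|\Delta Z(z)\|^2=2|z|_\tau^2+o(1)$. Expanding $E\|\Delta n-\Delta Z(w(n))\|^2\ge0$, we get
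$$E\|\Delta n\|^2\ge2|w(n)|_\tau^2-o(1). \tag{4.4}$$

*Step 3. Passage to the limit.* Put $w=w(m)$. This vector is the same for (a) and (b). Average the square of the first inequality of (2.2) according to (b), and the second inequality according to (a). By (4.3) and (4.4), applied to $n=m$ and $n=g-m$,
$$|w|_{\sigma'}^2\le\mu^2|p|_{\sigma'}^2+o(1),\qquad [r,p-w]_1\ge\psi|p-w|_1^2-o(1).$$
The vectors $w$ are bounded independently of $q,j,d$. Passing to subsequences, let $q\to\infty$ and then $\sigma'\to\sigma$. We obtain $w\in\mathbb R^2$ with
$$|w|_\sigma^2\le\mu^2|p|_\sigma^2,\qquad [r,p-w]_1\ge\psi|p-w|_1^2.$$
Writing $w=ap+br$ gives (4.1).

*Step 4. From two points to the whole class.* Suppose first that $\mathcal C^\circ$ is empty. Since $\Pi$ is strictly convex, $\mathcal C$ is a single point $(s,s^2)$. Apply (2) to $T(x)=sx$ on $D=\{0,e\}$, where $\|e\|=1$. Then $a=(m(e)-m(0),e)$ and $b=0$ satisfy (3).

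Otherwise $\mathcal C^\circ$ is convex and dense in $\mathcal C$, so it suffices to prove (3) for $\mathcal C^\circ$. For $c\in\mathcal C^\circ$ the function $F_1(\cdot,c)$ is coercive. If (3) fails, compactness therefore gives $c_1,\dots,c_n\in\mathcal C^\circ$ and $\epsilon>0$ such that
$$\max_i\max\{F_1(\xi,c_i),F_2(\xi,c_i)\}\ge\epsilon\quad\text{for all }\xi.$$
By Lemma 2.3, some convex combination of these $2n$ functions is at least $\epsilon$ everywhere. Since $F_1$ and $F_2$ are affine in $c$, this combination equals $\alpha F_1(\xi,c')+(1-\alpha)F_2(\xi,c'')$ for some $\alpha\in[0,1]$ and $c',c''\in\mathcal C^\circ$. This contradicts (4.1). ∎

Theorem 4.1 reduces the best constant for a convex class to a problem in two real variables. We solve that problem for the angle defect and the distortion. For $0<\delta<1$ and $\kappa\ge1$, put
$$M(\delta,\kappa)=\begin{cases}\kappa\delta\left(\dfrac{1-\delta^2}{1-\delta^2+(\kappa-1)^2\delta^2}\right)^{1/2},&\kappa\delta^2\le1,\\[2ex]1,&\kappa\delta^2\ge1.\end{cases}$$
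With $N=1-2\kappa\delta^2+\kappa^2\delta^2$, the square of the first expression is $1-(1-\kappa\delta^2)^2/N$. Thus the two expressions agree when $\kappa\delta^2=1$, and $M(\delta,\kappa)\le\min\{1,\kappa\delta\}$.

**Theorem 4.2** Let $0<\delta<1$ and $\kappa\ge1$. If $\delta(T)\le\delta$ and $\kappa(T)\le\kappa$, then $\mu(T)\le M(\delta,\kappa)$. If $H$ is infinite-dimensional, no smaller bound holds, even for finite $D$ with $g$ the inclusion.

**Proof** After scaling $T$, the hypotheses say that $T$ is of the convex class
$$\mathcal C=\{(s,t):1\le t\le\kappa^2,\ -\delta\sqrt t\le s\le\sqrt t\}.$$

For the upper bound we may assume $\kappa\delta^2<1$. By continuity of $M$ we may also assume $\delta(T)<\delta$. Put
$$\theta=(1-\kappa\delta^2)/N\in(0,1],\qquad m=(1-\theta)g-\theta\delta T.$$
Then $g-m=\theta(g+\delta T)$ is Lipschitz continuous with respect to $g$. Since $\|\Delta T\|\ge\|\Delta g\|$,
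$$(\Delta T,\Delta g-\Delta m)\ge\theta\big(\delta\|\Delta T\|^2-\delta(T)\|\Delta T\|\|\Delta g\|\big)\ge\theta(\delta-\delta(T))\|\Delta g\|^2.$$
So the second inequality of (2.2) holds with some $\psi>0$. Moreover, for $\Delta g\ne0$,
$$\frac{\|\Delta m\|^2}{\|\Delta g\|^2}\le(1-\theta)^2+2\theta(1-\theta)\kappa\delta^2+\theta^2\kappa^2\delta^2=1-2\theta(1-\kappa\delta^2)+\theta^2N=M(\delta,\kappa)^2.$$

For the lower bound we may assume $\kappa\delta^2\le1$, since the class grows with $\kappa$. Suppose that $\mu>\mu(T)$ for all $T$ of class $\mathcal C$ on finite sets. Then Theorem 4.1 applies with $\psi=0$ and provides $\xi=(a,b)$. The inequalities $F_2(\xi,(-\delta,1))\le0$ and $F_1(\xi,(-\kappa\delta,\kappa^2))\le0$ read
$$\delta\le a\delta-b,\qquad (a-b\kappa\delta)^2+b^2\kappa^2(1-\delta^2)\le\mu^2.$$
By the Cauchy–Schwarz inequality,
$$\delta\le\delta(a-b\kappa\delta)-(1-\kappa\delta^2)b\le\mu\left(\delta^2+\frac{(1-\kappa\delta^2)^2}{\kappa^2(1-\delta^2)}\right)^{1/2}=\frac{\mu}{\kappa}\left(\frac N{1-\delta^2}\right)^{1/2}.$$
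Hence $\mu\ge M(\delta,\kappa)$. ∎

## 5 Shifts for homeomorphisms of the plane

In this section we show that the loss of the factor $\kappa$ does not depend on finite domains or on high dimension. Here $D=H=\mathbb R^2$ and $g$ is the identity $I$.

**Theorem 5.1** For all $0<\delta<1$ and $\kappa\ge1$ there is a bi-Lipschitz homeomorphism $T$ of $\mathbb R^2$ with
$$\delta(T)\le\delta,\qquad\kappa(T)\le\kappa,\qquad\mu(T)\ge10^{-4}\min\{1,\kappa\delta\}.$$
For fixed $\delta$, these mappings can be chosen so that $\mu(T)\to1$ as $\kappa\to\infty$.

**Proof** If $\kappa<160$, take the rotation through $\pi/2+\arcsin\delta$ and use Lemma 2.2. Otherwise put $k=\kappa/80\ge2$ and $\eta=\delta/16$.

*Step 1. A monotone mapping.* Let $\varphi$ be a continuous $1$-periodic function with $|\varphi|\le1/2$, with slope $-1$ on $(0,1-1/k)$ and slope $k-1$ on $(1-1/k,1)$. For $y\ge0$ put $\rho(y)=\max\{1-y,0\}$, $\chi=1-\rho^2$, and
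$$B(x,y)=\Big(x+2\int_0^y\chi+\chi(y)\varphi(x+y),\ \ 3y+\chi(y)\varphi(x+y)\Big).$$
Since $B(x,0)=(x,0)$, the mapping $B$ extends to a Lipschitz mapping of the plane that commutes with $(x,y)\mapsto(x,-y)$.

Almost everywhere in the upper half-plane, its derivative is
$$B'=\begin{pmatrix}\rho^2&\chi+\epsilon\\-\chi&2+\rho^2+\epsilon\end{pmatrix}+\nu\begin{pmatrix}1&1\\1&1\end{pmatrix},$$
where $\epsilon=\chi'\varphi\in[-\rho,\rho]$ and $\nu=\chi(\varphi'+1)\in[0,k]$. Both summands have positive semidefinite symmetric part, so $B$ is monotone. Also
$$\|B'\|\le5+2\nu,\qquad\det B'=1+2\rho^4+\epsilon+\nu(2+2\rho^2)\ge\tfrac58+2\nu,$$
because $2\rho^4-\rho\ge-3/8$. Thus the least singular value of $B'$ is at least $1/8$ almost everywhere.

By monotonicity, the same bound holds for $B'+\alpha I$ with $\alpha>0$. The mapping $B+\alpha I$ is Lipschitz and strongly monotone, hence a bi-Lipschitz homeomorphism of the plane. Its inverse has derivative of norm at most $8$ almost everywhere, and is therefore $8$-Lipschitz. Letting $\alpha\to0$ gives $\|\Delta B\|\ge\|\Delta g\|/8$.

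*Step 2. The mapping $T$.* Put $T=B-\eta I$. Then
$$\tfrac1{16}\|\Delta g\|\le\|\Delta T\|\le(6+2k)\|\Delta g\|\le5k\|\Delta g\|,\qquad(\Delta T,\Delta g)\ge-\eta\|\Delta g\|^2.$$
Hence $\kappa(T)\le80k=\kappa$ and $\delta(T)\le16\eta=\delta$. The range of $T$ is closed, and it is open by invariance of domain. So $T$ is a homeomorphism of the plane.

*Step 3. The lower bound.* Let $m$ be a $(\mu,0)$-shift, and put $u_\pm=(\eta,\pm1)$, so that $\|u_\pm\|\le2$. Let $i$ be an integer. From $(i,\pm1)$ to $(i+1-1/k,\pm1)$, the increment of $T$ is $-(1-1/k)u_\pm$. By (2.2), the corresponding increment of $m$ satisfies
$$(u_\pm,\Delta m)\ge(u_\pm,\Delta g)=\eta(1-1/k).$$
From $(i+1-1/k,\pm1)$ to $(i+1,\pm1)$, the Lipschitz bound gives $(u_\pm,\Delta m)\ge-2\mu/k$.

For a positive integer $n$ put $h_\pm=m(n,\pm1)-m(0,\pm1)$. Then $\|h_+\|\le\mu n$ and $\|h_+-h_-\|\le4\mu$. Summing along both lines, we obtain
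$$2n\Big(\eta\big(1-\tfrac1k\big)-\tfrac{2\mu}k\Big)\le(u_+,h_+)+(u_-,h_-)\le(u_++u_-,h_+)+8\mu\le2\eta\mu n+8\mu.$$
Divide by $2n$ and let $n\to\infty$. It follows that
$$\mu(T)\ge\frac{(k-1)\eta}{k\eta+2}\ge\frac16\min\{1,k\eta\}.$$
Since $k\eta=\kappa\delta/1280$, this proves the stated bound. The middle expression tends to $1$ as $\kappa\to\infty$. ∎

**Remark** Let $0<\mu\le\mu'<1$, and apply Theorem 5.1 with $\delta<\mu$ and $\kappa$ large. The resulting homeomorphism satisfies (2.3) for some $\psi>0$, yet it has no $(\mu',0)$-shift. Thus Theorem 3.1 fails for nonlinear mappings of the plane, even if the Lipschitz constant of the shift may be enlarged to a prescribed number below $1$. For mappings defined on the whole plane, Theorems 4.2 and 5.1 determine the worst case of $\mu(T)$ only up to an absolute factor. We do not know its exact value.
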